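# A short proof of exact finite-block step-size design in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positive definite quadratic in two variables, Yang determined the smallest worst-case amplification of a block of Itoh–Abe updates with prescribed directions, when each stage parameter ranges independently over $[-\eta,\eta]$, $0<\eta<1$. We prove this theorem in two short steps. One matrix entry bounds the block norm from below, and a move to the boundary of a square rounds a parameter without changing that entry. This move replaces the interpolation formula, the sign cases and the cube-path argument of the original proof. The same two steps prove Yang's extension to $n$ dimensions, which assumes conjugacy within the first and within the last $n-1$ directions. Separately, we show that a greedy rule is optimal in two dimensions, so that vertex enumeration is unnecessary there.

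**Keywords:** Discrete gradient, Step-size design, Relaxed projections, Multi-affine functions, Rounding

**MSC Classification:** 65K05, 65F10, 90C26

## 1 Introduction

We consider the minimisation of

$$V(x)=V_*+\tfrac12(x-x_*)^{\mathsf T}H(x-x_*),\qquad x\in\mathbb R^n,\quad H=H^{\mathsf T}\succ0,\tag{1.1}$$

by $s$ updates along prescribed unit directions $d_1,\dots,d_s$. The steps are to be chosen so that the worst-case error after the last update is as small as possible.

The central result of Yang [1, Theorem 4.2] solves this problem for $n=2$ and independently bounded stage parameters. Our purpose is to give a simpler proof of the full statement.

### 1.1 Discrete-gradient method

A directional Itoh–Abe update [2] with step $\tau_i>0$ sends $x$ to $x+\tau_i\beta d_i$. If $V$ is stationary at $x$ along $d_i$, then $\beta=0$. Otherwise $\beta$ is a nonzero solution of

$$V(x+\tau_i\beta d_i)-V(x)=-\tau_i\beta^2 .$$

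Expanding (1.1) gives, in both cases,

$$\beta=-\frac{d_i^{\mathsf T}H(x-x_*)}{1+\tau_iq_i/2},\qquad q_i=d_i^{\mathsf T}Hd_i .\tag{1.2}$$

### 1.2 Related work

The design problem, its reduction to a scalar multi-affine function, and Theorems 3.1 and 3.2 below are due to Yang. The argument in [1, Appendix C] is the only earlier proof known to us. Section 4 compares it with ours.

The fact that a multi-affine function on a box takes its values in the convex hull of its vertex values is classical. In control theory it is the mapping theorem of Zadeh and Desoer [3]. Changing two fractional coordinates until one reaches a bound is also a familiar device, for example in the pipage rounding of Ageev and Sviridenko [4]. Our rounding step is in that spirit and preserves the function value exactly. We use no result from either source.

For coordinate directions, the updates (1.2) are successive overrelaxation steps [5]. Optimal relaxation parameters for two alternating subspaces were studied by Fält and Giselsson [6] and by Peng and Yin [7]. Those works optimise an asymptotic rate, whereas the criterion here is the norm of one finite product.

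### 1.3 Contributions and organization

We prove Yang's two-dimensional theorem, and its extension to conjugate endpoint groups, using only elementary linear algebra and the intermediate value theorem. We also show that in two dimensions an optimal design can be computed in $O(s)$ arithmetic operations, in place of the $O(s2^{s-2})$ enumeration in [1]. This supplement is not used in the proofs of the two theorems.

Section 2 defines the design problem and Section 3 states the results. Section 4 discusses the simplification, and Section 5 concludes. The short proof is in Appendix A, and the greedy rule is proved in Appendix B.

## 2 Finite-block step-size design

Following [1], put

$$u_i=\frac{H^{1/2}d_i}{\sqrt{q_i}},\qquad r_i=\frac{1-\tau_iq_i/2}{1+\tau_iq_i/2},\qquad A_i(t)=I-(1-t)u_iu_i^{\mathsf T}.$$

Each $u_i$ is a unit vector. The symmetric matrix $A_i(t)$ multiplies $u_i$ by $t$ and fixes every vector orthogonal to $u_i$.

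By (1.2), stage $i$ multiplies the error $H^{1/2}(x-x_*)$ by $A_i(r_i)$. The worst-case energy-norm amplification of the block is therefore the spectral norm of

$$S(r)=A_s(r_s)\cdots A_1(r_1).$$

For fixed $0<\eta<1$, the independent-stage design problem is

$$Q_s^*=\min_{r\in[-\eta,\eta]^s}\|S(r)\|_2 .\tag{2.1}$$

Every feasible $r$ gives finite positive steps $\tau_i=2(1-r_i)/\bigl(q_i(1+r_i)\bigr)$. We call a parameter *interior* if it lies in $(-\eta,\eta)$. Empty matrix products equal $I$, and a box of dimension zero is a single vertex.

## 3 Main results

### 3.1 Exact design in two dimensions

For $n=2$, let $v_i$ be $u_i$ rotated through $\pi/2$, so that $A_i(0)=v_iv_i^{\mathsf T}$. For the middle parameters $r_{\rm mid}=(r_2,\dots,r_{s-1})$, define

$$g(r_{\rm mid})=v_s^{\mathsf T}A_{s-1}(r_{s-1})\cdots A_2(r_2)\,v_1 .$$

This function is affine in each variable separately, because each $A_i$ is affine.

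**Theorem 3.1 (Exact two-dimensional design; [1, Theorem 4.2]).** *Let $n=2$, $H=H^{\mathsf T}\succ0$, $s\ge2$ and $0<\eta<1$, and let $d_1,\dots,d_s$ be any unit directions. Let $g_-$ and $g_+$ be the least and greatest values of $g$ on $\{-\eta,\eta\}^{s-2}$. Then*

$$Q_s^*=\operatorname{dist}\bigl(0,[g_-,g_+]\bigr)=\begin{cases}0,&g_-\le0\le g_+,\\ g_-,&g_->0,\\ -g_+,&g_+<0.\end{cases}\tag{3.1}$$

*Some minimiser has $r_1=r_s=0$ and at most one interior middle parameter.*

The proof is given in Appendix A.1.

### 3.2 Conjugate endpoint groups in higher dimensions

**Theorem 3.2 (Rank-one endpoint reduction; [1, Theorem 4.4]).** *Let $n\ge2$, $m=n-1$, $s\ge2m$, $H=H^{\mathsf T}\succ0$ and $0<\eta<1$. Suppose that $d_i^{\mathsf T}Hd_j=0$ whenever $i\ne j$ are both among the first $m$ indices or both among the last $m$. Choose unit vectors $a\perp u_1,\dots,u_m$ and $b\perp u_{s-m+1},\dots,u_s$, and let $g_-$ and $g_+$ be the least and greatest vertex values of*

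$$g(r_{m+1},\dots,r_{s-m})=b^{\mathsf T}A_{s-m}(r_{s-m})\cdots A_{m+1}(r_{m+1})\,a$$

*on $[-\eta,\eta]^{s-2m}$. Then (3.1) holds. Some minimiser has its first $m$ and last $m$ parameters equal to zero and at most one interior middle parameter. It can be found from the vertex values with at most one interpolation along an edge.*

The proof is given in Appendix A.2.

### 3.3 Two-dimensional design without enumeration

Formula (3.1) involves $2^{s-2}$ vertex values. In the plane, it is enough to look one direction ahead.

**Proposition 3.3 (Greedy design).** *Under the assumptions of Theorem 3.1, set $z_1=v_1$. For $i=2,\dots,s-1$, choose*

$$\hat r_i\in\operatorname*{argmin}_{|t|\le\eta}\bigl|v_{i+1}^{\mathsf T}A_i(t)z_{i-1}\bigr|,\qquad z_i=A_i(\hat r_i)z_{i-1},\tag{3.2}$$

*taking $\hat r_i=\eta$ if the expression does not depend on $t$. Then $(0,\hat r_2,\dots,\hat r_{s-1},0)$ solves (2.1).*

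*Moreover, put $c_i=|u_i^{\mathsf T}u_{i+1}|$, $\sigma_i=(1-c_i^2)^{1/2}$, $X_1=c_1$, $Y_1=\sigma_1$, and*

$$X_i=\max\{0,\;c_iX_{i-1}-\eta\sigma_iY_{i-1}\},\qquad Y_i=\sigma_iX_{i-1}+\eta c_iY_{i-1}\tag{3.3}$$

*for $i=2,\dots,s-1$. Then $Q_s^*=X_{s-1}$.*

The proof is given in Appendix B. Each choice in (3.2) clips the root of an affine function to $[-\eta,\eta]$, so the rule takes $O(s)$ operations in exact arithmetic.

When $Q_s^*=0$, the greedy design may have several interior middle parameters. The rounding in Appendix A.1 reduces their number to at most one. Each round needs only the four corner values of a square, since $g$ is affine on its sides. This optional conversion therefore takes $O(s^2)$ operations.

**Example 3.4 (Nine stages).** Take $H=\begin{pmatrix}1&0.98\\0.98&1\end{pmatrix}$, alternating coordinate directions, $s=9$ and $\eta=0.9$. Then $c_i=0.98$, and to four decimals $X_1,\dots,X_8$ are

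$$0.9800,\ \ 0.9248,\ \ 0.8399,\ \ 0.7316,\ \ 0.6064,\ \ 0.4706,\ \ 0.3305,\ \ 0.1919 .$$

The last number agrees with the block norm that [1, Section 5.6] obtains from 128 vertex values.

## 4 Discussion

The proof in [1] is already elementary. Ours shares with it the function $g$, the rank-one form of the block at zero endpoint parameters, and the fact that the range of $g$ is an interval. Table 1 lists what changes.

**Table 1.** Ingredients of the two proofs

| Task | Proof in [1] | Present proof |
|---|---|---|
| Zero endpoint parameters are optimal | Compress an attained minimiser between two projections (Lemma C.1) | A matrix entry is at most the norm |
| $g_-\le g\le g_+$ | Interpolation formula with $2^{s-2}$ product weights (Lemma C.2) | Rounding in a square |
| At most one interior middle parameter | Sign cases and a sign change along a path of cube edges (Lemma C.2) | The same rounding |

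The main saving is that the last two tasks become one. Rounding shows that *every* value of $g$ is taken at a vertex or on an edge. This gives both the vertex bounds and the form of the minimiser, and the value zero needs no separate treatment. Existence of a minimiser is also a conclusion of the argument, so no preliminary appeal to compactness is needed.

## 5 Conclusions and perspectives

Exact two-dimensional design, and its extension to conjugate endpoint groups, follow from one norm inequality and one rounding step. In two dimensions a greedy rule also finds an optimum. Its proof uses the fact that a planar vector has only two components, and we make no corresponding claim for $n\ge3$.

## Appendix A Exact independent-stage designs

### A.1 Two dimensions

*Proof of Theorem 3.1.* **Step 1: one matrix entry.** Since $A_1(r_1)v_1=v_1$ and $v_s^{\mathsf T}A_s(r_s)=v_s^{\mathsf T}$, every $r$ satisfies

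$$\|S(r)\|_2\ \ge\ |v_s^{\mathsf T}S(r)v_1|\ =\ |g(r_{\rm mid})| .$$

Equality holds when $r_1=r_s=0$, because then $S(r)=g(r_{\rm mid})\,v_sv_1^{\mathsf T}$. It remains to minimise $|g|$ on $[-\eta,\eta]^{s-2}$.

**Step 2: rounding in a square.** Suppose that a point of this box has two interior coordinates $x,y$, and freeze the others. As $g$ is affine in $x$, the value $g(x,y)$ lies between $g(-\eta,y)$ and $g(\eta,y)$. Walk from $(-\eta,y)$ to $(\eta,y)$ along the boundary of the square $[-\eta,\eta]^2$. By the intermediate value theorem we meet the value $g(x,y)$ again, now at a point with fewer interior coordinates.

By repetition, every value of $g$ is taken at a point with at most one interior coordinate. As $g$ is affine in that coordinate, the value lies between two vertex values. The range of $g$ is an interval containing $g_-$ and $g_+$, so it equals $[g_-,g_+]$. Its element nearest to zero gives (3.1) and a minimiser of the stated form. ∎

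### A.2 Higher dimensions

*Proof of Theorem 3.2.* Conjugacy means that the $u_i$ in each endpoint group are orthonormal. The first $m$ factors fix $a$, and at zero parameters their product is $I-\sum_{i\le m}u_iu_i^{\mathsf T}=aa^{\mathsf T}$. Likewise the last $m$ factors fix $b$, and at zero parameters their product is $bb^{\mathsf T}$. Hence Step 1 holds with $a,b$ in place of $v_1,v_s$, and Step 2 applies unchanged on $[-\eta,\eta]^{s-2m}$.

For the construction, Step 2 shows that the element of $[g_-,g_+]$ nearest to zero is a vertex value or lies strictly between the two end values of some edge. Take that vertex, or interpolate along that edge. ∎

## Appendix B Greedy design

*Proof of Proposition 3.3.* We use the identity

$$A_i(t)z=(v_i^{\mathsf T}z)\,v_i+t\,(u_i^{\mathsf T}z)\,u_i .\tag{B1}$$

For $1\le i\le s-1$, put $x_i=|v_{i+1}^{\mathsf T}z_i|$ and $y_i=|u_{i+1}^{\mathsf T}z_i|$. Then $x_{s-1}=|g(\hat r_2,\dots,\hat r_{s-1})|$.

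**Step 1: the recursion.** We have $|v_{i+1}^{\mathsf T}v_i|=c_i$ and $|v_{i+1}^{\mathsf T}u_i|=\sigma_i$, and $(x_1,y_1)=(c_1,\sigma_1)$. By (B1) and (3.2),

$$x_i=\max\{0,\;c_ix_{i-1}-\eta\sigma_iy_{i-1}\}\qquad(i\ge2).$$

If $x_i>0$, the affine function in (3.2) has no zero in $[-\eta,\eta]$, so $|\hat r_i|=\eta$. In that case

$$x_i^2+y_i^2=\|z_i\|_2^2=x_{i-1}^2+\eta^2y_{i-1}^2,$$

which gives $y_i=\sigma_ix_{i-1}+\eta c_iy_{i-1}$. Thus $x_i=X_i$ up to and including the first index, if any, at which they vanish. Both then remain zero, since $y_i,Y_i\ge0$. Hence $x_{s-1}=X_{s-1}$.

**Step 2: optimality.** By Step 1 of Appendix A.1, it suffices to show that $|g(r_{\rm mid})|\ge x_{s-1}$ for every feasible $r_{\rm mid}$. This is clear if $s=2$ or $x_{s-1}=0$. Otherwise every $x_i$ is positive and every $|\hat r_i|$ equals $\eta$. We claim that, for $2\le i\le s-1$,

$$A_i(r_i)\cdots A_2(r_2)v_1=\lambda A_i(t)z_{i-1}\quad\text{for some }|\lambda|\ge1,\ |t|\le\eta .\tag{B2}$$

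For $i=2$, take $\lambda=1$ and $t=r_2$.

Assume (B2) for some $i<s-1$, and put $w=A_i(t)z_{i-1}$. Since $|t|\le|\hat r_i|$, identity (B1) gives $\|w\|_2\le\|z_i\|_2$. The greedy choice gives $|v_{i+1}^{\mathsf T}w|\ge x_i>0$. By Pythagoras' theorem, $|u_{i+1}^{\mathsf T}w|\le y_i$. We can therefore write

$$v_{i+1}^{\mathsf T}w=\mu\,v_{i+1}^{\mathsf T}z_i,\qquad u_{i+1}^{\mathsf T}w=\mu\kappa\,u_{i+1}^{\mathsf T}z_i,\qquad|\mu|\ge1,\quad|\kappa|\le1 .$$

Applying (B1) once more,

$$A_{i+1}(r_{i+1})\,\lambda w=\lambda\mu\,A_{i+1}(\kappa r_{i+1})z_i ,$$

which is (B2) for $i+1$.

Finally, (B2) and (3.2) at $i=s-1$ give

$$|g(r_{\rm mid})|=|\lambda|\,\bigl|v_s^{\mathsf T}A_{s-1}(t)z_{s-2}\bigr|\ \ge\ x_{s-1}.\qquad∎$$
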